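# Data Trading with Multi-Month Rollover: Optimal Thresholds and Their Limits

Claude

*Autonomous unpublished manuscript*

**Abstract.** A mobile user with leftover data may be able to sell it or to carry it into later months. Wang, Gao, Huang, and Shou showed that, under one-month rollover, his optimal policy is a target interval with a buy-up-to threshold and a sell-down-to threshold. We extend this theorem and prove a converse.

We consider a price-taking user whose monthly caps expire in the order of issue, whose purchased data expires at the end of the month, and whose data is used in the order of expiry. We assume that his problem is well posed and that discounted selling prices never exceed the overage fee. For every rollover length, and for history-dependent prices and elastic consumption, we show that a target interval is optimal and that its thresholds depend on his holdings through one number. Each finite threshold is a nondecreasing, 1-Lipschitz curve that is constant once it falls below the diagonal.

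These properties are complete up to approximation. For any discount factor in $(1/2,1)$, every ordered pair of such curves is a limit of month-end thresholds in two-month markets with i.i.d. consumption and constant prices, and a dense class of pairs is attained exactly. We also compare different rollover lengths along every sample path when consumption is exogenous. Finally, with at least two slots per month, we show that the target interval can fail under any higher price ceiling and under every other age-based consumption priority.

## I. Introduction

### A. Background and Motivation

A fixed monthly data cap rarely matches what a user consumes. Mobile Network Operators (MNOs) offer two remedies. A *data trading market* moves data between users, and a *rollover mechanism* moves it between months.

Wang *et al.* in [1] studied a user who has both options. In their model, unused cap survives for one more month and is consumed before the new cap. Daily consumption is exogenous and has a fixed density. Their main theorem [1, Theorem 2] says that the user should buy up to a level $L$, sell down to a level $U$, and not trade in between. Both levels depend on the volume $q$ that can still roll over. They equal the levels without rollover at $q=0$ and never fall below them.

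Other rollover rules have been used in practice. As reported in [2], T-Mobile let data accumulate over several months, and AT&T consumed the current cap first. Moreover, prices that respond to users' holdings are correlated over time and with consumption. This leads to the first question.

**Question 1.** *Under which rollover rules and price processes is a target interval optimal?*

The curves $L(q)$ and $U(q)$ determine what a user demands and supplies. An MNO that estimates them needs to know what optimal behavior implies about their shape. This leads to the second question.

**Question 2.** *Which pairs of curves can be optimal thresholds?*

### B. Key Results and Contributions

Our positive results assume that caps expire in the order of issue, that purchased data does not roll over, and that data is used in the order of expiry. They also require a well-posed problem and $\delta p^s\le\pi$, where $\delta$ is the discount factor, $p^s$ the selling price, and $\pi$ the overage fee.

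- *Optimal Policy for Every Rollover Length:* Two volumes describe the user's holdings, however many caps are alive. A target interval is optimal under history-dependent prices and elastic consumption. Each finite threshold is nondecreasing and 1-Lipschitz in $q$, and constant once it falls below the diagonal (Theorem 1).

- *Impact of Rollover Length:* For a fixed price process, the thresholds are monotone and nonexpansive in the volumes that the plan lets the user carry over (Theorem 2). With exogenous consumption and monthly cap $Q$, one more month of rollover raises his holdings by between $0$ and $Q$, in every slot of every sample path (Corollary 1).

- *A Converse on the Shape of the Thresholds:* For $\delta\in(1/2,1)$, every ordered pair of curves with the above properties is a limit of month-end thresholds in the model of [1], even with constant prices. A dense class is attained exactly (Theorem 3 and Corollary 2).

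- *Necessity of Two Conditions:* With at least two slots per month, oldest-first is the only age-based consumption priority that guarantees a target interval. The ceiling $\pi/\delta$ on selling prices cannot be raised (Theorem 4).

### C. Related Literature

Table I places our results among studies of mobile data pricing.

**Table I. Mobile data pricing literature.**

| Reference | Trading | Time flexibility | Threshold curves characterized |
|---|---|---|---|
| [3]–[5] | yes | none | no |
| [2] | no | one-month rollover | no |
| [6] | no | longer plan periods | no |
| [1] | yes | one-month rollover | no |
| **This paper** | **yes** | **any rollover length** | **yes, up to approximation** |

Zheng *et al.* in [3], Yu *et al.* in [4], and Andrews in [5] studied data trading without rollover. Wang *et al.* in [2] and Wei *et al.* in [6] studied time flexibility without trading. The closest work is [1], whose model and terminology we build on.

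Two-threshold policies are classical for goods that do not expire. See Eppen and Fama [7] for cash balances, Secomandi [8] for commodity storage, and Anunrojwong *et al.* [9] for a recent regret analysis. For perishable goods, Brodheim *et al.* in [10] used the fact that constant deliveries, issued oldest first, give a scalar state. Our Lemma 1 adapts that idea to trading.

Our sensitivity bounds use the lattice method of Topkis [11], in the $L^\natural$-convex form that Zipkin [12] applied to inventories. Chen *et al.* in [13] and Li and Yu in [14] developed it for perishable goods, with a state whose dimension grows with the lifetime. Wang and Dong in [15] proved a related bound on the effect of one future production capacity. Lemma 3 is an instance of this method, which is not our contribution.

Our converse is in the spirit of the inverse theorem of Boldrin and Montrucchio [16] for growth models. It uses Abel's functional equation and the classical description of products of two involutions of the line, for which see O'Farrell [17]. We know of no earlier use of these tools to realize trading thresholds.

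Section II gives the model. Section III derives the trading policy, Section IV proves its limits, and Section V concludes. All proofs are in the appendices and are independent of the cited results.

## II. System Model

A contract has $M$ months of $K$ slots each. Slot $k$ of month $m$ has index $t=K(m-1)+k$, and $T=MK$. The discount factor is $\delta\in(0,1]$. We write $\wedge$ and $\vee$ for minimum and maximum, and $a^+=a\vee0$. On vectors these operations and the order act by coordinates, and a scalar is added to every coordinate.

### A. Wireless Data Services

*1) Mobile Data Plan:* At the start of month $j$ the user receives a *lot* of known size $Q_j\ge0$. Consumption beyond his holdings costs $\pi>0$ per unit. We omit the subscription fee, which does not affect trading.

*2) Rollover Mechanism:* Lot $j$ expires at the end of month $d_j$, where
$$j\le d_j\le M,\qquad d_1\le d_2\le\dots\le d_M .$$
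The most that the user can carry out of month $m$ is the *carry limit*
$$C_m=\sum_{j\le m:\ d_j>m}Q_j. \tag{1}$$
The *$R$-month plan* has $Q_j=Q$ and $d_j=(j+R)\wedge M$. It has $C_m=(m\wedge R)Q$ for $m<M$, and $C_M=0$. The plan in [1] is the case $R=1$, and plain trading is the case $R=0$.

*3) Data Trading Market:* In slot $t$ the user may sell at price $p_t^s$ or buy at price $p_t^b$. A net sale of $a\in\mathbb R$ units earns
$$J_t(a)=p_t^s\,a^+-p_t^b\,(-a)^+ .$$
Purchased data expires at the end of the month of purchase. Consumption and sales both take the data that expires first. Units with the same expiry date are then interchangeable, so ties may be broken in any way.

### B. Mobile User's Decisions

*1) Trading and Consumption:* Each slot has four steps.

- The user observes a signal that includes $p_t^s$ and $p_t^b$.
- He trades, changing his total volume from $z$ to some $y\ge0$.
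- He observes a second signal. It includes a nonempty compact interval $I_t\subset[0,\infty)$ and a continuous concave utility $u_t$ on $I_t$.
- He consumes some $x\in I_t$, pays $\pi(x-y)^+$, and keeps $w=(y-x)^+$.

The signals take values in Borel spaces and have an arbitrary joint law, which his actions do not affect. Consumption is *exogenous* if each $I_t$ is a single point, as in [1]. We write $\mathbb E_t$ and $\mathbb E_t'$ for expectation given the history up to the first and the second signal of slot $t$, using fixed regular conditional distributions.

*2) Data Volume:* The *long-term volume* $q$ is the part of the user's data that does not expire at the end of the current month. It may contain many lots, but they need not be tracked separately.

**Lemma 1 (Two Volumes Suffice).** *The initial state is $(z,q)=(Q_1,Q_1\wedge C_1)$. If slot $t<T$ starts with long-term volume $q$ and ends with total volume $w$, then the next state is*
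$$n_t(w,q)=\begin{cases}(w,\ w\wedge q),&k<K,\\ (a,\ a\wedge C_{m+1})\ \text{ with } a=(w\wedge q)+Q_{m+1},&k=K.\end{cases}\tag{2}$$

*3) Multi-slot Data Trading:* Lemma 1 gives the following dynamic program. All its functions also depend on the history, which we suppress.

**Problem 1 (Multi-Slot Data Trading Problem).** *Set $N_T=0$ and define backward*
$$N_t(w,q)=\delta\,\mathbb E_t'\big[V_{t+1}(n_t(w,q))\big]\quad(t<T),\tag{3}$$
$$H_t(y,q)=\max_{x\in I_t}\big\{u_t(x)-\pi(x-y)^++N_t((y-x)^+,q)\big\},\qquad G_t=\mathbb E_t[H_t],\tag{4}$$
$$V_t(z,q)=\max_{y\ge0}\big\{J_t(z-y)+G_t(y,q)\big\}.\tag{5}$$

Only states with $q\le z\wedge C_m$ occur, but we use these formulas on all of $\mathbb R_+^2$.

**Assumption 1.** *In every slot and history, $0\le p_t^s\le p_t^b$ and $\delta p_t^s\le\pi$.*

**Assumption 2.** *Problem 1 is well posed: its expectations are finite and the maximum in (5) is attained.*

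Assumption 2 excludes unlimited speculation. Given Assumption 1, it holds if consumption and utilities are bounded and $\delta p_{t'}^s\le p_t^b$ for all slots $t<t'$ of the same month (Lemma 4).

## III. Users' Trading Policy

We first describe the optimal policy for one plan and then compare plans.

### A. Rollover-involved Trading

Let $\Theta_t(p,q)$ be the smallest maximizer of $G_t(y,q)-py$ over $y\ge0$. Set $\Theta_t(p,q)=\infty$ if there is no maximizer.

**Definition 1.** *A curve $\Theta:[0,\infty)\to[0,\infty)$ is admissible if*

1. $0\le\Theta(q')-\Theta(q)\le q'-q$ *whenever* $q\le q'$*, and*
2. $\Theta(q)<q$ *implies* $\Theta(q')=\Theta(q)$ *for all* $q'\ge\Theta(q)$*.*

An unbounded admissible curve satisfies $\Theta(q)\ge q$ everywhere. A bounded one has a *saturation level* $\theta$, with $\Theta(q)\ge q$ on $[0,\theta]$ and $\Theta=\theta$ on $[\theta,\infty)$.

**Theorem 1 (Trading Policy).** *Under Assumptions 1 and 2, fix a slot and a history. Put $L(q)=\Theta_t(p_t^b,q)$ and $U(q)=\Theta_t(p_t^s,q)$.*

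1. *We have $L(q)<\infty$ and $L(q)\le U(q)$. The smallest optimal action is*
$$y^*=\begin{cases}L(q),&z<L(q),\\ z,&L(q)\le z\le U(q),\\ U(q),&z>U(q).\end{cases}\tag{6}$$
2. *$\Theta_t(p,q)$ is nonincreasing in $p$. For each $p$, the curve $\Theta_t(p,\cdot)$ is admissible or identically infinite.*
3. *$\Theta_t(p,0)$ does not depend on the lot sizes or expiry dates. In particular, it is the plain trading threshold.*

If the signals are independent, $G_t$ does not depend on the history, so each threshold depends only on $t$, $q$, and its own price. With $R=1$ and i.i.d. exogenous consumption, part 1 is then the statement of Theorems 1 and 2 in [1].

Part 2 adds information even in that case. One more unit of long-term data raises a threshold by at most one unit. Hence, for a fixed short-term volume $z-q$, more long-term data never increases purchases and never decreases sales. Parts 2 and 3 also give
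$$\Theta_t^{\rm Plain}(p)\le\Theta_t(p,q)\le\Theta_t^{\rm Plain}(p)+q$$
for every rollover length.

### B. Impact of Rollover Mechanism

Consider two plans with the same lot sizes and the same signal process, but different expiry dates. Primes refer to the second plan.

**Theorem 2 (Comparison of Plans).** *Let both plans satisfy Assumptions 1 and 2. Let $t$ lie in month $m$, and let $\eta\ge0$. If $q'\le q+\eta$ and $C_j'\le C_j+\eta$ for all $j>m$, then for every $p$ and every history,*
$$\Theta_t'(p,q')\le\Theta_t(p,q)+\eta.\tag{7}$$

The case $\eta=0$ shows that larger carry limits make a user with given volumes buy more and sell less. The case $\eta>0$ bounds this effect by the largest change in one month's limit. The changes do not add up over the contract.

**Corollary 1.** *Fix $Q$ and the signal process, and let the $R$-month plans satisfy Assumptions 1 and 2.*

1. *Suppose that consumption is exogenous, and let $y_t^R$ be the volume after trading under (6). On every sample path and in every slot,*
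$$y_t^R\le y_t^{R+1}\le y_t^R+Q.$$
*In particular, longer rollover never increases the overage charge of any slot.*
2. *The optimal payoff $V_1(Q,Q\wedge C_1)$ is nondecreasing and concave in $R$.*

By part 2, the first month of rollover provides at least a fraction $1/R$ of the gain from $R$ months.

## IV. Limits of the Target Interval Policy

We now ask whether the conclusion of Theorem 1 can be strengthened, and whether its conditions on priority and prices can be relaxed.

### A. Attainable Thresholds

A *benchmark market* has $M=2$ and $R=1$, i.i.d. exogenous consumption with a bounded density on a bounded interval, and constant prices $0<p^s<p^b<\pi$. It is a special case of the model in [1].

A pair $(L,U)$ of bounded admissible curves is *strict* if it meets two conditions:

- $0<L(q)<U(q)$ for all $q$.
- For some $\varepsilon>0$, the difference quotients of each curve lie in $[\varepsilon,1-\varepsilon]$ up to its saturation level.

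**Theorem 3 (Realization of Thresholds).** *Fix $\pi>0$, $K\ge1$, and $\delta\in(1/2,1)$. For every strict pair $(L,U)$ and every sufficiently large cap $Q$, there is a benchmark market whose thresholds in slot $K$ are exactly $L$ and $U$. The optimal action in that slot is unique.*

One consumption distribution has to produce two prescribed curves. The proof turns each curve into an involution of the line. It then finds a single change of variable that makes both involutions reflections, and this change of variable becomes the distribution function.

**Corollary 2.** *Fix $\pi$, $K$, and $\delta$ as in Theorem 3. Let $L\le U$ be any admissible curves, and let $\bar q,\gamma>0$. Some benchmark market with $Q\ge\bar q$ has thresholds in slot $K$ within $\gamma$ of $L$ and $U$ on $[0,\bar q]$.*

Theorem 1 and Corollary 2 answer Question 2 up to approximation. Suppose that a property of the pair $(L,U)$ holds in every slot of every benchmark market and is preserved under locally uniform limits. Then it already follows from admissibility and $L\le U$. In particular, longer rollover, correlated prices, and elastic consumption create no finite pair of curves that benchmark markets cannot approximate.

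### B. Consumption Priority and Price Ceiling

For the $R$-month plan, an *age-based priority* consumes purchased data first, and then the lots in a fixed order of their ages $0,1,\dots,R$. Sales still follow the order of expiry, with expiring lots sold before purchased data. Oldest-first is the model of Section II. For $R=1$, the other order is the cap-first rule reported in [2].

**Theorem 4 (Failure of the Target Interval).** *Let $K\ge2$, $\pi>0$, and $\delta\in(0,1]$. In each case below, there is a market with finite values and a slot in which no rule of the form (6) is optimal in all states. The market has deterministic prices and i.i.d. exogenous consumption with a density.*

1. *For any $R\ge1$ and $Q>0$, the priority is any age-based order other than oldest-first, and $0\le p_t^s\le p_t^b\le\pi$. This holds even if the thresholds may depend on the remaining volume of every lot.*
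2. *The priority is oldest-first, and $0\le p_t^s\le p_t^b\le P$ for any given $P>\pi/\delta$.*

Thus exactly one of the $(R+1)!$ age-based priorities guarantees a target interval. Under any other, a user may strictly prefer not to buy, although he would buy if he held more purchased data. A small purchase protects only data that expires soon, while a larger one also protects data with a longer life.

The example for part 2 has $q=0$ and works in any month of any plan. Theorems 1 and 2 of [1] are printed without a condition on prices, so they need one such as Assumption 1. Their proofs are in a separate technical report, which we have not consulted.

## V. Conclusion

We extended the target interval theorem to every rollover length and to history-dependent markets, under Assumptions 1 and 2 and use of data in the order of expiry. We identified the finite threshold curves up to approximation, and showed that the priority rule and the price ceiling are both needed. Our converse concerns the last slot of a month, so earlier slots of stationary markets may obey further restrictions. Our comparisons hold the price process fixed and do not address the MNO's pricing response.

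## Appendix A. Proof of Lemma 1

A purchase leaves $q$ unchanged. Sales and consumption remove short-term data first. So the long-term volume is $y\wedge q$ after trading and $w\wedge y\wedge q=w\wedge q$ after consumption. This proves (2) for $k<K$.

At the end of month $m$ only $w\wedge q$ survives, so month $m+1$ starts with total volume $a$ and no purchased data. Arrange all the data of lots $1,\dots,m+1$ in a queue in the order of issue. Since $d_j$ is nondecreasing, we may break ties so that consumption, sales, and expiry always remove this data from the front.

The user therefore holds the last $a$ units of the queue. The lots with $d_j>m+1$ form its last $C_{m+1}$ units. These two segments overlap in $a\wedge C_{m+1}$ units. The same argument gives the initial state. ∎

## Appendix B. Proofs for Section III

### A. Regularity

Call $F:\mathbb R_+^2\to\mathbb R$ *$\Lambda$-regular* if it is concave and
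$$F(s')\le F(s)+\Lambda\varepsilon\qquad\text{whenever }\varepsilon\ge0\text{ and }s'\le s+\varepsilon.$$
Such a function is nondecreasing and Lipschitz. Call $F$ *truncated* if $F(y,q)=F(y,y\wedge q)$.

For a concave $g:\mathbb R\to[-\infty,\infty)$, define
$$(\mathcal T_gF)(z,q)=\sup_{y\ge0}\{g(z-y)+F(y,q)\}.$$
Put $h_t(a)=\max_{x\in I_t}\{u_t(x)-\pi(x-a)^+\}$ for $a\ge0$, and $h_t(a)=-\infty$ for $a<0$. Both $h_t$ and $J_t$ are concave and nondecreasing. On $[0,\infty)$ their slopes are at most $\pi$ and $p_t^s$, respectively.

**Lemma 2.** *The functions $N_t$, $H_t$, and $G_t$ are $\pi$-regular and truncated, and $V_t$ is $(\pi/\delta)$-regular. Moreover,*
$$H_t=\mathcal T_{h_t}N_t,\qquad V_t=\mathcal T_{J_t}G_t.\tag{8}$$

*Proof.* Let $F$ be $\pi$-regular and truncated. Let $g$ be concave and nondecreasing, and finite with slope at most $\lambda$ on $[0,\infty)$. We first show that $\mathcal T_gF$, when finite, is $(\lambda\vee\pi)$-regular.

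Concavity is preserved by partial maximization, and monotonicity is clear. Take an action $y$ at the state $(z+\varepsilon,q+\varepsilon)$.

- If $y\ge\varepsilon$, use $y-\varepsilon$ at $(z,q)$. The $g$ term is unchanged, and the $F$ term falls by at most $\pi\varepsilon$.
- If $y<\varepsilon$, use $0$. The $g$ term falls by at most $\lambda(\varepsilon-y)$. The $F$ term falls by $F(y,y\wedge(q+\varepsilon))-F(0,0)\le\pi y$.

In both cases the loss is at most $(\lambda\vee\pi)\varepsilon$, as claimed.

Now argue backward from $N_T=0$, and suppose that $N_t$ is $\pi$-regular and truncated. For fixed $x$, the function
$$w\mapsto-\pi(x-y+w)^++N_t(w,q),\qquad 0\le w\le y,$$
is nondecreasing up to $(y-x)^+$ and nonincreasing afterward. Maximizing first over $w$ and then over $x$ gives $H_t=\mathcal T_{h_t}N_t$.

Hence $H_t$ and $G_t$ are $\pi$-regular. They are truncated because $w\le y$ and $N_t$ is truncated. Since $p_t^s\vee\pi\le\pi/\delta$, the function $V_t$ is $(\pi/\delta)$-regular.

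Finally, each coordinate of $n_{t-1}$ is $1$-regular and truncated. Therefore $N_{t-1}$ is $\pi$-regular and truncated. ∎

All these functions are continuous in the state. So the suprema can be taken over countable sets, and they are measurable in the history.

### B. An Exchange Inequality

Fix $\eta\ge0$. For two numbers or vectors $s$ and $s'$, put
$$s^\vee=s\vee(s'-\eta),\qquad s^\wedge=(s+\eta)\wedge s'.$$
Then $s^\vee+s^\wedge=s+s'$. Call $(F,F')$ an *exchange pair* if
$$F(s^\vee)+F'(s^\wedge)\ge F(s)+F'(s')\qquad\text{for all }s,s'\in\mathbb R_+^2.\tag{9}$$

**Lemma 3.** *If $C_j'\le C_j+\eta$ for all $j>m$, then $(G_t,G_t')$ is an exchange pair in every slot of month $m$ or later.*

*Proof.* The pair $(N_T,N_T')=(0,0)$ satisfies (9). Expectation and multiplication by $\delta$ preserve (9). By (8), it remains to check $\mathcal T_g$ and the transitions.

*The operator $\mathcal T_g$.* Take states $(z,q),(z',q')$ and actions $y,y'\ge0$. The number $z^\vee-y^\vee$ lies between $z-y$ and $z'-y'$, and
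$$(z^\vee-y^\vee)+(z^\wedge-y^\wedge)=(z-y)+(z'-y').$$
Concavity of $g$ gives
$$g(z^\vee-y^\vee)+g(z^\wedge-y^\wedge)\ge g(z-y)+g(z'-y').$$
Add (9) at $(y,q)$ and $(y',q')$. Since $y^\vee,y^\wedge\ge0$, taking suprema over $y$ and $y'$ proves (9) for $(\mathcal T_gF,\mathcal T_gF')$.

*The transitions.* From (2) and the bound on the carry limits,
$$s'\le s+\eta\quad\Longrightarrow\quad n_t'(s')\le n_t(s)+\eta.\tag{10}$$
For arbitrary $s$ and $s'$ we have $s\le s^\vee$ and $s'\le s^\vee+\eta$. Hence
$$n_t(s^\vee)\ge n_t(s)\vee(n_t'(s')-\eta).$$
We also have
$$n_t'(s^\wedge)=(n_t(s)+\eta)\wedge n_t'(s').$$
This is immediate except for the second coordinate at the end of a month $j-1$. There the two sides are $(a+\eta)\wedge a'\wedge C_j'$ and $(a+\eta)\wedge(C_j+\eta)\wedge a'\wedge C_j'$, which agree because $C_j'\le C_j+\eta$.

Since $V_{t+1}$ is nondecreasing, (9) passes from $(V_{t+1},V_{t+1}')$ to $(V_{t+1}\circ n_t,\ V_{t+1}'\circ n_t')$. ∎

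### C. Proof of Theorem 2

We may assume that $y=\Theta_t(p,q)$ is finite. For $y'>y+\eta$, apply Lemma 3 to $s=(y,q)$ and $s'=(y',q')$. Here $s^\vee=(y'-\eta,q)$ and $s^\wedge=(y+\eta,q')$. Thus
$$G_t'(y',q')-G_t'(y+\eta,q')\le G_t(y'-\eta,q)-G_t(y,q)\le p\,(y'-\eta-y),$$
where the last step uses the optimality of $y$.

So the continuous function $v\mapsto G_t'(v,q')-pv$ is no larger beyond $y+\eta$ than at $y+\eta$. It therefore has a maximizer in $[0,y+\eta]$. ∎

### D. Proof of Theorem 1

Let $\varphi$ be the right derivative of $G_t(\cdot,q)$. By Lemma 2 it is finite, nonincreasing, and right-continuous. Hence
$$\Theta_t(p,q)=\min\{y\ge0:\varphi(y)\le p\},\qquad\min\emptyset=\infty.\tag{11}$$
This is nonincreasing in $p$, so $L\le U$.

*Part 1.* The objective in (5) is concave. Its right derivative is $\varphi(y)-p_t^s$ for $y<z$ and $\varphi(y)-p_t^b$ for $y\ge z$. The smallest maximizer is the first point where this derivative is nonpositive. That point is $U(q)$ if $U(q)<z$, and $z\vee L(q)$ otherwise. So a maximizer exists exactly when $L(q)<\infty$, and (6) follows.

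*Part 2.* Apply Theorem 2 to two copies of the same plan. For $q\le q'$, the choices $\eta=0$ and $\eta=q'-q$ give
$$\Theta_t(p,q)\le\Theta_t(p,q')\le\Theta_t(p,q)+q'-q.$$
The curve is therefore identically infinite, or it is finite and meets the first condition of Definition 1.

Suppose that $\theta=\Theta_t(p,q)<q$ and $q'>\theta$. Since $G_t$ is truncated, $G_t(\cdot,q)$ and $G_t(\cdot,q')$ agree on $[0,q\wedge q']$. This interval extends beyond $\theta$, so (11) gives $\Theta_t(p,q')=\theta$. Continuity covers $q'=\theta$.

*Part 3.* If $q=0$, then $q$ stays zero for the rest of the month. In the month's last slot, $N_t(w,0)$ does not depend on $w$. Backward induction within the month shows that the plan affects $G_t(\cdot,0)$ only through a term that does not depend on $y$. ∎

### E. Proof of Corollary 1

*Part 1.* Let primes refer to $R+1$, so that $C_j\le C_j'\le C_j+Q$. The initial states satisfy $s\le s'\le s+Q$. Suppose that this holds in slot $t$.

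Apply Theorem 2 with $\eta=Q$, and again with the plans exchanged and $\eta=0$. This gives $L\le L'\le L+Q$ and $U\le U'\le U+Q$ at the current states. Since $y=L\vee(z\wedge U)$, we get $y\le y'\le y+Q$. The same bounds hold for $w=(y-x)^+$. Applying (10) in both directions carries them to the next states.

*Part 2.* The transition (2) and the initial state are nondecreasing and jointly concave in the volumes and the carry limit. Each $C_m$ is nondecreasing and concave in $R$. Backward induction through (3) and (8) gives $V_t^{R+1}\ge V_t^R$ and, by averaging actions,
$$V_t^R\Big(\frac{s+s'}2\Big)\ge\frac{V_t^{R-1}(s)+V_t^{R+1}(s')}2 .$$
Evaluate at the initial states and use the monotonicity of $V_1^R$. ∎

### F. Well-Posedness

**Lemma 4.** *Suppose that Assumption 1 holds, that $I_t\subset[0,B]$, and that the utilities are uniformly bounded. Suppose also that $\delta p_{t'}^s\le p_t^b$ whenever $t<t'$ lie in the same month. Then Assumption 2 holds. If the prices are constant, $V_t(\cdot,q)$ is affine with slope $p^s$ on $[q+KB,\infty)$.*

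*Proof.* Put $\sigma_t=0$ if $k=K$, and $\sigma_t=\delta\,\mathbb E_t[p_{t+1}^s\vee\sigma_{t+1}]$ otherwise. Backward induction on $t'$ gives $\sigma_{t'}\le p_t^b$ for all $t'\ge t$ in the same month.

Let $i=K-k+1$. We show backward that slot $t$ is well posed, and that $G_t(\cdot,q)$ and $V_t(\cdot,q)$ are affine on $[q+iB,\infty)$ with slopes $\sigma_t$ and $p_t^s\vee\sigma_t$. The properties of $G_t$ in Lemma 2 use only later slots, so they are available in this induction.

If $y\ge q+iB$, there is no overage and $w\ge q+(i-1)B$. On that range $N_t(\cdot,q)$ is affine, which gives the claim for $G_t$. By (11), $L(q)\le q+iB$, so the maximum in (5) is attained.

For $z\ge q+iB$, the user does not trade if $\sigma_t>p_t^s$. Otherwise he sells down to $U(q)\le q+iB$. This gives the claim for $V_t$.

Also,
$$G_t(z,q)\le V_t(z,q)\le\pi z/\delta+G_t(z\vee(q+KB),q).$$
So the values at each state are bounded uniformly over histories, and the expectations are finite. With constant prices, $\sigma_t\le p^s$. ∎

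## Appendix C. Proofs of Theorem 3 and Corollary 2

### A. Proof of Theorem 3

Let $\theta_L<\theta_U$ be the saturation levels.

*Step 1: Two involutions.* Let $\Theta\in\{L,U\}$ have saturation level $\theta$. As $q$ runs from $0$ to $\theta$, the number $\Theta(q)-q$ falls strictly from $\Theta(0)$ to $0$. Meanwhile $\Theta(q)$ rises strictly from $\Theta(0)$ to $\theta$.

Let $\iota_\Theta$ exchange these two numbers for each $q\in[0,\theta]$. Put $\iota_\Theta(x)=\theta-x$ outside $[0,\theta]$. Then $\iota_\Theta$ is a decreasing involution of $\mathbb R$ with fixed point $\Theta(0)$. It is Lipschitz because the pair is strict.

We claim that $\iota_L<\iota_U$ everywhere.

- For $x\le0$, this follows from $\theta_L<\theta_U$.
- For $0\le x\le L(0)$, write $x=L(q)-q=U(q')-q'$ with $q\le\theta_L$ and $q'\le\theta_U$. Since $U(q)-q>x$, we have $q'>q$. Thus $\iota_U(x)=x+q'>x+q=\iota_L(x)$.
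- For $x>L(0)$, put $x'=\iota_L(x)<L(0)$. The earlier cases give $x=\iota_L(x')<\iota_U(x')$. Applying the decreasing map $\iota_U$ gives $\iota_U(x)>x'$.

*Step 2: One change of variable for both.* The map $\tau=\iota_U\circ\iota_L$ is an increasing bijection, and $\tau$ and $\tau^{-1}$ are Lipschitz. Step 1 gives $\tau(x)>\iota_L(\iota_L(x))=x$. Since $\tau$ has no fixed point, its iterates satisfy $\tau^j(0)\to\pm\infty$ as $j\to\pm\infty$. Define
$$\alpha(x)=j+\frac{\tau^{-j}(x)}{\tau(0)}\qquad\text{for }x\in[\tau^j(0),\tau^{j+1}(0)],\quad j\in\mathbb Z .$$
The function $\alpha$ is strictly increasing and locally Lipschitz. It solves Abel's equation $\alpha\circ\tau=\alpha+1$.

Put $\beta=\alpha-\alpha\circ\iota_L$, which is also strictly increasing and locally Lipschitz. Since $\iota_U=\tau\circ\iota_L$ and $\iota_L\circ\iota_U=\tau^{-1}$,
$$\beta\circ\iota_L=-\beta,\qquad \beta\circ\iota_U=(\alpha\circ\iota_L+1)-(\alpha-1)=2-\beta.\tag{12}$$

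*Step 3: The market.* We have $2-1/\delta\in(0,1)$. Define
$$F(x)=\Big(2-\frac1\delta\Big)\frac{\beta(x)-\beta(0)}{\beta(\theta_U)-\beta(0)}\qquad(0\le x\le\theta_U),$$
and extend $F$ linearly so that it reaches $1$ at $B=\theta_U+1$. This is a Lipschitz distribution function, strictly increasing on $[0,B]$. Let consumption be i.i.d. with this law.

By (12), $F(x)+F(\iota_\Theta(x))$ is constant on $[0,\theta]$. Its value at $x=0$ is $F(\theta)$. So for both curves,
$$F(\Theta(q))+F\big((\Theta(q)-q)^+\big)=F(\theta)\qquad\text{for all }q\ge0.\tag{13}$$
For $q>\theta$, this holds because $\Theta(q)=\theta$ and $F(0)=0$.

Choose any $Q\ge KB$ and the constant prices
$$p^b=\pi-\frac\pi2F(\theta_L),\qquad p^s=\pi-\frac\pi2F(\theta_U)=\frac{\pi}{2\delta}.$$
They satisfy $0<p^s<p^b<\pi$.

*Step 4: Its thresholds.* By Lemma 4, the problem is well posed and $V_{K+1}(\cdot,0)$ has slope $p^s$ on $[Q,\infty)$. Since $C_2=0$ and $\delta p^s=\pi/2$,
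$$G_K(y,q)=\text{const}-\pi\,\mathbb E(x-y)^++\frac\pi2\,\mathbb E\big[(y-x)^+\wedge q\big].$$
Differentiating gives
$$\partial_yG_K(y,q)=\pi-\frac\pi2\Big[F(y)+F\big((y-q)^+\big)\Big].$$
This derivative is continuous and nonincreasing in $y$, and strictly decreasing on $[0,B]$. By (13), it equals $p^b$ at $y=L(q)$ and $p^s$ at $y=U(q)<B$. So these are the thresholds, and the optimal action is unique. ∎

### B. Proof of Corollary 2

Replace each curve by its minimum with the constant $U(\bar q)$. This preserves admissibility, the order, and the values on $[0,\bar q]$. The curves now have saturation levels $\theta_L\le\theta_U$.

Put $c_L=1$ and $c_U=2$. For $\Theta\in\{L,U\}$ and $0<\varepsilon<1/2$, define
$$\rho_\Theta(q)=(1-2\varepsilon)\Theta(q)+\varepsilon(q+\theta_\Theta+c_\Theta),\qquad \Theta_\varepsilon=\rho_\Theta\wedge\Big(\theta_\Theta+\frac{\varepsilon c_\Theta}{1-\varepsilon}\Big).$$
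The difference quotients of $\rho_\Theta$ lie in $[\varepsilon,1-\varepsilon]$, and the constant in the minimum is its fixed point. Moreover $0<\rho_L<\rho_U$, and the two fixed points are strictly ordered.

Hence $(L_\varepsilon,U_\varepsilon)$ is a strict pair. It converges to $(L,U)$ uniformly on $[0,\bar q]$ as $\varepsilon\to0$. Apply Theorem 3. ∎

## Appendix D. Proof of Theorem 4

Consumption is exogenous, so utility adds a constant and we omit it.

### A. Other Consumption Priorities

*The market.* Rescale volumes so that $Q=1$. Take $M=2R+1$, and let $t_0$ be the last slot of month $m=R+1$. Put $\nu=\pi\delta^{KR}/R$.

In each slot $t$ of month $m+i$, for $1\le i\le R$, set both prices to $\delta^{t_0-t}i\nu\le\pi$. Discounted to $t_0$, the price throughout that month is $i\nu$. Give a unit that expires at the end of month $m+i$ the *book value* $i\nu$, for $0\le i\le R$. In slot $t_0$, a unit of age $a$ then has book value $(R-a)\nu$.

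Let $c_1,\dots,c_{R+1}$ be these values, listed in the order of consumption. They are distinct multiples of $\nu$, and they increase only under oldest-first. Let $\ell$ be the first index with $c_\ell>c_{\ell+1}$.

Put $X=\ell+1$, and let consumption be i.i.d. uniform on $[X-\varepsilon,X]$, with $\varepsilon>0$ chosen below. In slot $t_0$ set $p^s=0$ and $p^b=c_\ell-\nu/4$. In earlier slots set $p^s=0$ and $p^b=\pi$.

*The value after $t_0$.* Let $W$ be the book value of the data left after slot $t_0$. Let $A$ be that of all later lots, and put $S=K\nu(1+\dots+R)$. We claim that the optimal later payoff, discounted to $t_0$, lies in
$$[\,W+A-XS,\ \ W+A-XS+\varepsilon S\,].\tag{14}$$

For the upper bound, follow the sum of discounted cash and book value. New lots add $A$ in total. Purchases leave the sum unchanged, and sales and expiry cannot raise it. Each unit consumed in month $m+i$ lowers it by at least $i\nu$, whether the unit is held or charged as overage. Each slot consumes at least $X-\varepsilon$, which proves the bound.

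For the lower bound, buy $KX$ units in the first slot of each later month. In its second slot, sell the lots that expire in that month. Purchased data covers all consumption, so every lot is sold at its book value. This earns $W+A-XS$.

*The decision in $t_0$.* First evaluate actions as if consumption were exactly $X$ and the later payoff were exactly $W$. Suppose that all lots are full. Let $g(b)$ be the resulting $W$ when the user holds $b$ purchased units after trading. There is no overage, since $X\le R+1$.

The slope of $g$ is $c_{\ell+1}$ on $[0,1]$ and $c_\ell$ on $[1,2]$. Beyond $2$ it takes the values $c_{\ell-1},\dots,c_1,0$, all at most $c_\ell-\nu$. Hence the slope of $g(b)-p^bb$ is

- at most $-3\nu/4$ on $[0,1]$,
- equal to $\nu/4$ on $[1,2]$,
- at most $-3\nu/4$ beyond $2$.

Selling earns nothing. It cannot increase the remainder of any lot or reduce overage.

Consider the two states with full lots and with $0$ or $1$ purchased units. With $1$ unit, buying one more beats every action without a purchase by at least $\nu/4$. With $0$ units, not trading beats every purchase of at least one unit by at least $\nu/2$.

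A rule of the form (6) has the same threshold $L$ in both states. If $L\le R+2$, it does not buy in the state with $1$ unit. If $L>R+2$, it buys more than one unit in the state with $0$ units. Either way it loses at least $\nu/4$ in one of them.

Finally, reducing consumption in $t_0$ by at most $\varepsilon$ raises $W$ minus the overage charge by at most $\pi\varepsilon$. By (14), the true payoff of every action equals the one used above, plus a common constant, plus an error in $[0,\varepsilon(\pi+S)]$. Choose $\varepsilon$ with $\varepsilon(\pi+S)<\nu/8$. Every rule of the form (6) then loses at least $\nu/8$ in one of the two states. ∎

### B. Higher Prices

Let consumption be uniform on $[0,1]$, let $q=0$, and put $\Delta=\delta P-\pi>0$. In the last slot of a month, set both prices to $P$. In the slot before it, set $p^s=\pi+\Delta/2$ and $p^b=P$. In all other slots, set $p^s=0$ and $p^b=P$.

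Since $P>\pi$, the user sells everything in the last slot, and his value there is $Pz$ plus a constant. In the slot before it,
$$\partial_yG(y,0)=\pi+\Delta\,(y\wedge1)\le P,$$
so buying is never better than not trading. Keeping $y\le z$ units instead of selling everything changes the payoff by
$$\Delta\int_0^y\Big((v\wedge1)-\frac12\Big)\,dv.$$

This is negative for $0<y<1$. At $z=1/2$ the unique optimal action is therefore $y=0$, which forces $U=0$ in (6). At $z=2$, however, keeping both units beats $y=0$ by $\Delta/2$. So no rule of the form (6) is optimal in both states. ∎
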